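# The Exact Floor and the Minimax Rate for Mean Testing under Truncation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the sample complexity of testing $\mu_P=0$ against $\|\mu_P\|\ge\alpha$ in $\mathbb R^d$ from samples of $P(\cdot\mid S)$. The set $S$ is unknown, $P(S)\ge1-\varepsilon$, and the directional $p$-th moments of $P$ have size at most $\nu$. For $p\ge2$, Wang, Oliveira and Gouleakis gave a test that works when $\alpha>4\nu\varepsilon^{1-1/p}$ and uses $O\big(\|\Sigma_P\|\sqrt d/(\alpha-4\nu\varepsilon^{1-1/p})^2\big)$ samples. We locate the exact detectability floor,

$$\alpha^\star=\frac{2\nu\,\varepsilon^{1-1/p}}{\big((1-\varepsilon)^p+(1-\varepsilon)\varepsilon^{p-1}\big)^{1/p}}.$$

For every $p>1$, every $\alpha^\star<\alpha\le4\nu$ and every error level $\delta\le1/3$, we prove upper and lower bounds that match up to factors depending only on $p$. For $p=2$ and constant error, the answer is $\Theta\big(\nu^2\sqrt d/(\alpha^2-\alpha^{\star2})\big)$. For every $p$, the cost diverges like the inverse of $\alpha-\alpha^\star$ rather than its inverse square. One test attains all these rates without knowing $p$, $\nu$ or $\varepsilon$. We also find the floor and the minimax rate when the covariance is bounded separately.

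## 1 Introduction

Truncation hides the part of a distribution that lies outside an unknown set. Under moment assumptions alone, the hidden part can be far away and can carry much of the mean. This leaves two quantities to determine: *the smallest signal that can be detected, and the cost of detecting a signal just above it.*

We consider the problem

$$H_0:\mu_P=0\qquad\text{versus}\qquad H_1:\|\mu_P\|\ge\alpha,$$

given i.i.d. samples from $P(\cdot\mid S)$, where $P(S)\ge1-\varepsilon$ and the directional $p$-th moments of $P$ have size at most $\nu$. Wang, Oliveira and Gouleakis [WOG26] proved that for $p\ge2$ and $\alpha>4\nu\varepsilon^{1-1/p}$, error probability $\delta$ is attainable with

$$n=O\left(\Big(1+\frac{\|\Sigma_P\|\sqrt d}{(\alpha-4\nu\varepsilon^{1-1/p})^2}\Big)\log\frac1\delta\right).\tag{1.1}$$

They also showed that testing is impossible below a smaller multiple of $\nu\varepsilon^{1-1/p}$. Their results leave open the range between these two thresholds, the dependence on the distance to the floor, and the case $p<2$. We settle all three.

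**Informal Theorem (Exact Floor and Minimax Rate).** *No test works when $\alpha\le\alpha^\star$. For $\alpha^\star<\alpha\le4\nu$, put $a=\alpha/\nu$, $\tau=1-\alpha^\star/\alpha$ and $L=\log(1/\delta)$. Up to factors depending only on $p$, the minimax sample complexity is*

$$\mathcal R=\begin{cases}\dfrac{\sqrt{dL}+L}{\tau\,a^{p/(p-1)}},&1<p\le2,\\[3mm]\dfrac{\sqrt{dL}}{\tau a^2}+L\min\left\{\dfrac1{\tau a^p},\ \dfrac1{\tau^{2-2/p}a^2}\right\},&p\ge2\end{cases}\tag{1.2}$$

*(Theorems 7 and 8).*

**Table 1.** Order of the minimax sample complexity for $\nu=1$ and constant $\delta$.

| | Impossible: $\alpha\le\alpha^\star$ | Critical: $\alpha^\star<\alpha\le2\alpha^\star$ | Strong signal: $2\alpha^\star<\alpha\le4$ |
|---|---|---|---|
| $1<p\le2$ | $\infty$ | $\dfrac{\sqrt d}{\tau\varepsilon}$ | $\dfrac{\sqrt d}{\alpha^{p/(p-1)}}$ |
| $p>2$ | $\infty$ | $\dfrac{\sqrt d}{\tau\varepsilon^{2-2/p}}+\min\left\{\dfrac1{\tau\varepsilon^{p-1}},\dfrac1{(\tau\varepsilon)^{2-2/p}}\right\}$ | $\dfrac{\sqrt d}{\alpha^2}$ |

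As $\varepsilon\to0$, the threshold in (1.1) is asymptotic to $2\alpha^\star$. For small $\varepsilon$, nearly all of the critical column is therefore outside the range of (1.1).

A sharper bias bound alone would not give (1.2). Bounding bias and variance separately leaves a cost of $(\alpha-\alpha^\star)^{-2}$, even in one dimension. The key observation is that the two draw on the same moment budget. If the observed mean is close to the decision boundary, the hidden mass must have used nearly all of that budget. The observed law is then concentrated in the direction of its own mean (Lemma 4).

The bound (1.1) treats $\|\Sigma_P\|$ and $\nu$ as separate parameters, and we solve that version too.

**Informal Theorem (Separate Covariance Bound).** *If also $\|\Sigma_P\|\le\sigma^2$, the floor is the smaller of the two floors given by the individual constraints. Above it, there is a test whose sample size is at most (1.1), with $\sigma^2$ in place of $\|\Sigma_P\|$, wherever that bound applies. For $\sigma\le\nu$ and $\alpha\le4\sigma$, this test is minimax optimal (Theorem 9).*

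## 2 Related Work

**Testing under truncation.** The closest work is [WOG26], from which we take the model and the cutoff $\alpha^2/4$ for an estimate of the squared observed mean. Our impossibility example refines its two-point example by truncating under both hypotheses. That paper also studies median-regular distributions, which we do not consider. Gaussian mean testing under truncation is treated in [CGWY25]. Gaussian estimation under related missingness models is studied in [VPHK26, DKP26].

**Tolerant testing.** Truncation turns the point null into a ball of possible observed means. Such nulls are studied in the Gaussian sequence model in [BCG18, KMWB25], and our dimension term for $p\ge2$ has the form familiar from that model. There, the inverse square of the gap is unavoidable because the noise does not depend on the mean. Our lower bounds use the classical second-moment method [IS03].

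**Heavy tails and contamination.** For $1<p<2$ and no truncation, [CTBJ22] shows that estimating the mean to accuracy $a\nu$, with $a\le1$, takes order $(d+L)a^{-p/(p-1)}$ samples. Heavy-tailed change point testing, including infinite variance, is studied in [LCWY23]. Mean testing under contamination is studied in [CHLLN23] for Gaussians and in [TCLY26] for heavy-tailed independent coordinates.

**Techniques.** Pruning by norm before forming blocks, and bounding norms by random projections, come from [CTBJ22]. The inner product of two independent sample means is the statistic of [DKP23]. Our aggregation of blocks combines the median-of-means analysis of [LM19] with the large-subset idea behind resilience [SCV18]. For $p=2$, the bias bound in Lemma 2 is classical [MR69].

## 3 Notations and Preliminaries

**Notations.** We write $\mu_P$ and $\Sigma_P$ for the mean and covariance of $P$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $p$. Throughout, $p>1$, $\alpha>0$, $\varepsilon\in[0,1/2]$, $\delta\in(0,1/3]$ and $L=\log(1/\delta)>1$.

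**Definition 1 (The Testing Problem).** Let $\mathcal P_p(\nu)$ be the class of laws $P$ on $\mathbb R^d$ with

$$\sup_{\|v\|=1}\mathbb E_P|\langle v,X-\mu_P\rangle|^p\le\nu^p.$$

Suppose $P\in\mathcal P_p(\nu)$ and $P(S)\ge1-\varepsilon$. We call $Q=P(\cdot\mid S)$ a *null law* if $\mu_P=0$, and an *alternative law* if $\|\mu_P\|\ge\alpha$. The minimax sample complexity $n^\star$ is the least $n$ for which some test, possibly randomized, errs with probability at most $\delta$ on every null law and every alternative law.

For an observed law $Q$, we always write $m=\mu_Q$ and $Y=X-m$, where $X\sim Q$.

**The Moment Budget.** Define

$$b_p=\frac{\varepsilon^{1-1/p}}{\big((1-\varepsilon)^p+(1-\varepsilon)\varepsilon^{p-1}\big)^{1/p}}.$$

For $\varepsilon>0$ we have $b_p^{-p}=(1-\varepsilon)+\varepsilon\big(\frac{1-\varepsilon}\varepsilon\big)^p$. It follows that $b_p\asymp\varepsilon^{1-1/p}$ and $b_p\le\min\{1,2\varepsilon^{1-1/p}\}$. Also define

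$$B_p(t,y)=|t+y|^p-|t|^p-p|t|^{p-1}\operatorname{sgn}(t)\,y,\qquad\varphi_t(y)=y^2(|t|+|y|)^{p-2},$$

with $\varphi_0(0)=0$. These satisfy

$$B_p(t,y)\asymp\varphi_t(y)\asymp\begin{cases}\min\{|t|^{p-2}y^2,|y|^p\},&p\le2,\\\max\{|t|^{p-2}y^2,|y|^p\},&p\ge2,\end{cases}\tag{3.1}$$

where the last expression is read as $|y|^p$ when $t=0$.

**Lemma 2 (Moment Budget).** *Let $\varepsilon>0$. For a law $Q$ and a vector $h$, consider the condition*

$$(1-\varepsilon)\,\mathbb E\,B_p\big(\langle w,h\rangle,\langle w,Y\rangle\big)\le\nu^p\|w\|^p-\big|\langle w,h/b_p\rangle\big|^p\qquad\text{for all }w\in\mathbb R^d.\tag{3.2}$$

1. *Suppose $Q=P(\cdot\mid S)$ with $P\in\mathcal P_p(\nu)$ and $P(S)\ge1-\varepsilon$. Then (3.2) holds with $h=m-\mu_P$. Moreover, $\|h\|\le\nu b_p$ and $Q\in\mathcal P_p(3\nu)$. If $\Sigma_P$ exists, then $\Sigma_Q\preceq2\Sigma_P$.*
2. *Conversely, suppose (3.2) holds and $Q$ has no atom at $z=m-h/\varepsilon$. Then $P=(1-\varepsilon)Q+\varepsilon\delta_z$ belongs to $\mathcal P_p(\nu)$ and has mean $m-h$. Its truncation to $\mathbb R^d\setminus\{z\}$ is $Q$.*

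*For $\varepsilon=0$, both parts hold with $h=0$, $h/b_p:=0$ and $P=Q$, and no condition on atoms is needed.*

Appendix A proves (3.1) and Lemma 2.

## 4 Mean Testing under One Moment Bound

In this section,

$$b=\nu b_p,\qquad\alpha^\star=2b\le2\nu,\qquad\tau=1-\alpha^\star/\alpha.$$

### 4.1 The Floor and the Effective Signal

A null law has $\|m\|\le b$, and an alternative law has $\|m\|\ge\alpha-b$. When $\alpha>\alpha^\star$, the sphere of radius $\alpha/2$ separates the two cases. We measure the relative distance $\lambda$ to this sphere by setting

$$M=\|m\|+\frac\alpha2,\qquad\lambda=\frac{\big|\|m\|-\alpha/2\big|}M,\qquad u=\frac m{\|m\|}.$$

If $m=0$, let $u$ be any unit vector.

**Lemma 3 (Small Margin Forces Large Bias).** *Let $b<\alpha/2$ and $\tau=1-2b/\alpha$, and suppose $h=m-\mu_P$ has norm at most $b$. Then $\|m\|^2-\alpha^2/4$ equals $-\lambda M^2$ under $H_0$ and $\lambda M^2$ under $H_1$. In both cases $\tau/3\le\lambda\le1$. If $\lambda\le1/10$, then also*

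$$|\langle u,h\rangle|\ge(1-5\lambda)\,\alpha/2.$$

It therefore suffices to estimate $\|m\|^2$ with error less than $\lambda M^2$.

### 4.2 A Trimmed Second-Order Statistic

Set

$$k=\lceil32\log(4/\delta)\rceil,\qquad N=\lfloor n/(3k)\rfloor,\qquad D=\big\lceil\sqrt{d/k}\,\big\rceil,$$

so that $k\asymp L$ and $kD\asymp\sqrt{dL}+L$. The test $\mathcal T$ has three steps.

1. Let $R$ be the $(kD)$-th largest norm among the first $kN$ samples. The sample size in Theorem 7 ensures that $D\le N$.
2. Replace each of the next $2kN$ samples by $X\mathbf 1\{\|X\|\le R\}$. Split them into $2k$ blocks of size $N$, with averages $Z_1,\dots,Z_k,Z'_1,\dots,Z'_k$.
3. For $A\subseteq[k]$, let $\bar Z_A$ and $\bar Z'_A$ denote averages over $A$. Compute
$$F=\max_{\substack{A,B\subseteq[k]\\|A|,|B|\ge3k/4}}\ \ \min_{\substack{A'\subseteq A,\ B'\subseteq B\\|A'|,|B'|\ge k/2}}\langle\bar Z_{A'},\bar Z'_{B'}\rangle,\tag{4.1}$$
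and reject $H_0$ if $F>\alpha^2/4$.

Apart from the data, the test uses only $\alpha$ and $\delta$. Enumerating the subsets takes $2^{O(k)}=\delta^{-O(1)}$ steps.

### 4.3 Fluctuation Control near the Floor

The first lemma is the source of the improved dependence on the gap. It says that laws with a small margin have small fluctuations.

**Lemma 4 (Rigidity).** *Let $\nu=1$ and $\alpha^\star<\alpha\le4$. Every null or alternative law satisfies*

$$\mathbb E\,\varphi_\alpha(\langle u,Y\rangle)\lesssim\lambda,\qquad\sup_{\|v\|=1}\mathbb E\,\varphi_\alpha\big(\sqrt\lambda\,\langle v,Y\rangle\big)\lesssim\lambda.$$

To use this, we need a deviation bound that treats the direction of $m$ separately from the others.

**Lemma 5 (Deviation of the Statistic).** *Let the $Z_i$ and $Z'_j$ be i.i.d. copies of a square-integrable vector $Z$. Fix any $m\in\mathbb R^d$, and put $\omega=\sup_{\|v\|=1}\mathbb E|\langle v,Z-m\rangle|$. With probability at least $1-2e^{-k/32}$, the statistic (4.1) satisfies*

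$$\big|F-\|m\|^2\big|\le40\left(\mathbb E|\langle m,Z-m\rangle|+\omega^2+\frac{\|\operatorname{Cov}Z\|_F}{\sqrt k}\right).$$

When $p<2$, a trimmed sample can still have large variance in some directions. The next lemma shows that there are few such directions.

**Lemma 6 (Second Moments after Trimming).** *Let $1<r\le2$ and $\rho(y)=\min\{y^2,|y|^r\}$. Suppose a random vector $V\in\mathbb R^d$ has $\mathbb E\rho(\langle v,V\rangle)\le\zeta$ for all unit $v$. Then $\mathbb E\rho(\|V\|/\sqrt d)\le22\zeta$, and for every $K\ge1$,*

$$\Big\|\mathbb E\big[VV^\top\mathbf 1\{\|V\|\le K\sqrt d\}\big]\Big\|_F\le22\,\zeta K^{2-r}\sqrt{\frac d{r-1}}.$$

### 4.4 Achievable Rates

**Theorem 7 (Testing down to the Floor).** *For every $p>1$ there is a constant $C_p$ with the following property. Let $\alpha^\star<\alpha\le4\nu$ and $n\ge C_p\mathcal R$, with $\mathcal R$ as in (1.2). Then $\mathcal T$ errs with probability at most $\delta$ on every null law and every alternative law.*

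Lemmas 3–6 and Theorem 7 are proved in Appendix B.

### 4.5 Information-Theoretic Lower Bounds

**Theorem 8 (Exact Floor and Optimality).** *Let $p>1$ and $d\ge1$.*

1. *If $\alpha\le\alpha^\star$, some law is both a null law and an alternative law. Hence $n^\star=\infty$.*
2. *If $\alpha^\star<\alpha\le4\nu$, then $n^\star\gtrsim\mathcal R$. Hence $n^\star\asymp\mathcal R$.*

*Proof of part 1.* Here $\varepsilon>0$. Take $Q=\delta_{be_1}$, so that $Y=0$. Condition (3.2) holds for both $h=be_1$ and $h=-be_1$, and in both cases $z\ne be_1$. By Lemma 2, $Q$ is a truncation of a member of $\mathcal P_p(\nu)$ with mean $0$, and of another with mean $2be_1$. ∎

Part 2 is proved in Appendix B.6. Since $n^\star$ is nonincreasing in $\alpha$, the two theorems show that $n^\star$ is finite exactly when $\alpha>\alpha^\star$.

### 4.6 Discussion: Two Ways to Cross the Gap

The two terms in (1.2) correspond to two ways of increasing the norm of the mean by about $\tau\alpha$. Take $\nu=1$ and $p\ge2$.

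A *radial* move has length of order $\tau\alpha$. The remaining moment budget allows variance of order $\min\{\tau\alpha^{2-p},\tau^{2/p}\}$ in that direction. Dividing this variance by $(\tau\alpha)^2$ gives the coefficient of $L$.

A *tangential* move needs length of order $\sqrt\tau\,\alpha$. It can be masked by noise of constant variance in $d-1$ dimensions, which gives the term $\sqrt{dL}/(\tau\alpha^2)$.

For $p<2$, the hardest instances place either move in a rare component of probability of order $\tau\alpha^{p/(p-1)}$.

## 5 Adding a Covariance Bound

We now replace the class in Definition 1 by $\mathcal P_2(\sigma)\cap\mathcal P_p(\nu)$, so that also $\|\Sigma_P\|\le\sigma^2$. In this section,

$$b=\min\{\sigma b_2,\nu b_p\},\qquad\Delta=\alpha-2b,\qquad\tau=\Delta/\alpha.$$

Let $\mathcal T_\infty$ be the test $\mathcal T$ with $R=\infty$.

**Theorem 9 (Two Moment Bounds).** *Let $p\ge2$. If $\Delta\le0$, then $n^\star=\infty$. If $\Delta>0$, the following hold.*

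1. *There is a universal constant $C$ such that $\mathcal T_\infty$ errs with probability at most $\delta$ whenever*
$$n\ge C\left(L+\frac{\sigma^2\sqrt{dL}}{\alpha\Delta}+\frac{\sigma^2L}{\Delta^2}\right).$$
2. *Suppose $\sigma\le\nu$ and $\alpha\le4\sigma$. Define*
$$\tau_2=1-\frac{(1-\tau)b}{\sigma b_2},\qquad\tau_p=1-\frac{(1-\tau)b}{\nu b_p},\qquad s_\star^2=\min\big\{\sigma^2\tau_2,\ \nu^2\tau_p^{2/p},\ \nu^p\alpha^{2-p}\tau_p\big\},$$
*with $\tau_2=\tau_p=1$ if $\varepsilon=0$. Then*
$$n^\star\asymp\frac{\sigma^2\sqrt{dL}}{\alpha\Delta}+\frac{s_\star^2L}{\Delta^2},$$
*and $\mathcal T_\infty$ attains this rate.*

Because $\alpha\ge\Delta\ge\alpha-4\nu\varepsilon^{1-1/p}$, part 1 implies (1.1). The proof is in Appendix C.

## 6 Conclusion and Open Directions

Under directional moment bounds, mean testing with truncation has an explicit floor, and its sample complexity above the floor is given by (1.2). Both follow from the trade-off (3.2) between the bias of a truncation and the fluctuations it leaves behind.

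Three limitations remain. Our constants depend on $p$, so we do not obtain sharp critical rates for sub-Gaussian classes. We do not prove matching bounds for $\alpha\gg\nu$. Finally, the running time is polynomial in $1/\delta$ with a large exponent, and a running time polynomial in $\log(1/\delta)$ would be preferable.

## Appendix A: Deferred Proofs for Section 3

**Proof of (3.1).** The second comparison is immediate. So is the first when $t=0$. Otherwise, homogeneity and symmetry reduce the first to $t=1$. By strict convexity, $B_p(1,y)/\varphi_1(y)$ is positive and continuous for $y\ne0$. It tends to $p(p-1)/2$ as $y\to0$ and to $1$ as $|y|\to\infty$, so it is bounded above and away from zero. ∎

**Proof of Lemma 2.** The case $\varepsilon=0$ follows from $B_p(0,y)=|y|^p$. Let $\varepsilon>0$.

Suppose $P=(1-\varepsilon)Q+\varepsilon H$ for a probability measure $H$, and put $h=m-\mu_P$. Then $\mu_H-\mu_P=-(1-\varepsilon)h/\varepsilon$. Jensen's inequality under $H$, followed by $\mathbb EY=0$, gives

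$$\begin{aligned}\mathbb E_P|\langle w,X-\mu_P\rangle|^p&\ge(1-\varepsilon)\,\mathbb E|\langle w,h+Y\rangle|^p+\varepsilon\Big(\frac{1-\varepsilon}\varepsilon\Big)^p|\langle w,h\rangle|^p\\&=(1-\varepsilon)\,\mathbb EB_p\big(\langle w,h\rangle,\langle w,Y\rangle\big)+|\langle w,h/b_p\rangle|^p.\end{aligned}$$

Equality holds when $H$ is a point mass. Taking $H=\delta_z$ proves part 2.

In part 1, we have $(1-\varepsilon)Q\le P$, so such an $H$ exists and (3.2) follows. Since $B_p\ge0$, we get $\|h\|\le\nu b_p\le\nu$. Finally, $Q\le2P$. For unit $v$, this gives $(\mathbb E|\langle v,Y\rangle|^p)^{1/p}\le2^{1/p}\nu+\|h\|\le3\nu$. It also gives $\Sigma_Q\preceq\mathbb E_Q(X-\mu_P)(X-\mu_P)^\top\preceq2\Sigma_P$. ∎

## Appendix B: Deferred Proofs for Section 4

Let $\varsigma_1,\varsigma_2,\dots$ be independent uniform signs. Besides elementary inequalities, we use the following three results.

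- **Hamming concentration** [T95, Proposition 2.1.1]. Under a product measure on $j$ coordinates, the probability of lying at Hamming distance at least $t$ from a set $\mathcal G$ is at most $e^{-t^2/j}/\mathbb P(\mathcal G)$.
- **Contraction** [BLM13, Chapter 11]. For bounded $T\subset\mathbb R^k$, we have $\mathbb E\sup_{x\in T}\sum_i\varsigma_i|x_i|\le\mathbb E\sup_{x\in T}\sum_i\varsigma_ix_i$.
- **The von Bahr–Esseen inequality** [BE65]. For independent centered $U_i$ and $1\le r\le2$, we have $\mathbb E|\sum_iU_i|^r\le2\sum_i\mathbb E|U_i|^r$.

### B.1 Proof of Lemma 3

Note that $\alpha/2-b=\tau\alpha/2$. Under $H_0$ we have $\|m\|\le b$, so $\lambda\ge\tau/2$. Under $H_1$ we have $\|m\|\ge\alpha-b$. On this range $\lambda$ increases with $\|m\|$, so

$$\lambda\ge\frac{\alpha/2-b}{3\alpha/2-b}\ge\frac\tau3.$$

The formula for $\|m\|^2-\alpha^2/4$ follows by factoring.

Now let $\lambda\le1/10$ and $x=2\|m\|/\alpha$. Under $H_0$, we have $h=m$ and $x=\frac{1-\lambda}{1+\lambda}\ge1-2\lambda$, which proves the claim. Under $H_1$, we have $x=\frac{1+\lambda}{1-\lambda}$ and

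$$\alpha^2\le\|m-h\|^2\le\|m\|^2-2\|m\|\langle u,h\rangle+\alpha^2/4.$$

Rearranging gives

$$-\frac{\langle u,h\rangle}{\alpha/2}\ge\frac{3-x^2}{2x}\ge3-2x=1-\frac{4\lambda}{1-\lambda}\ge1-5\lambda.\qquad∎$$

### B.2 Proof of Lemma 4

If $\lambda>1/10$, both bounds follow from $\varphi_\alpha(y)\lesssim1+|y|^p$ and $Q\in\mathcal P_p(3)$.

Let $\lambda\le1/10$. Lemma 3 gives $h\ne0$, so $b>0$. Take either $w=u$, or $w=u\pm\sqrt\lambda\,v$ for a unit vector $v\perp u$, with the sign chosen so that $|\langle w,h\rangle|\ge|\langle u,h\rangle|$. Lemma 3 and $\|h\|\le b<\alpha/2$ give

$$\alpha/4\le|\langle w,h\rangle|\le\alpha,\qquad|\langle w,h\rangle|/b\ge1-5\lambda.$$

By the first bound and (3.1), $B_p(\langle w,h\rangle,\cdot)\asymp\varphi_\alpha$. The second bound and (3.2) then yield

$$\mathbb E\varphi_\alpha(\langle w,Y\rangle)\lesssim(1+\lambda)^{p/2}-(1-5\lambda)^p\lesssim\lambda.$$

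The choice $w=u$ proves the first assertion.

The function $\varphi_\alpha$ is even, increases with $|y|$, and satisfies $\varphi_\alpha(2y)\lesssim\varphi_\alpha(y)$. Hence $\varphi_\alpha(y+y')\lesssim\varphi_\alpha(y)+\varphi_\alpha(y')$. Applying this to $\pm\sqrt\lambda\,v=w-u$ proves the second assertion for $v\perp u$. For general $v$, apply it again to the components of $v$ parallel and orthogonal to $u$. ∎

### B.3 Proof of Lemma 5

Put $W=Z-m$, $W_i=Z_i-m$ and $W'_j=Z'_j-m$. Define

$$J=\big(\mathbb E\langle W_1,W'_1\rangle^2\big)^{1/2}=\|\mathbb EWW^\top\|_F\le\|\operatorname{Cov}Z\|_F+\omega^2.$$

By Cauchy–Schwarz, $\mathbb E|\langle\sum_i\varsigma_iW_i,W'_1\rangle|\le\sqrt k\,J$.

**Step 1: a bound in expectation.** For a bounded set $\mathcal K\subset\mathbb R^d$, let $\|x\|_{\mathcal K}=\sup_{y\in\mathcal K}|\langle y,x\rangle|$. Symmetrization and contraction give

$$\mathbb E\max_{A\subseteq[k]}\Big\|\sum_{i\in A}W_i\Big\|_{\mathcal K}\le\mathbb E\sup_{y\in\mathcal K}\sum_i|\langle y,W_i\rangle|\le k\sup_{y\in\mathcal K}f(y)+2\,\mathbb E\Big\|\sum_i\varsigma_iW_i\Big\|_{\mathcal K},\tag{B.1}$$

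where $f(y)=\mathbb E|\langle y,W\rangle|\le\omega\|y\|$.

First take $\mathcal K=\{\mathbb E[g(W)W]:|g|\le1\}$. Then $\|\cdot\|_{\mathcal K}=f$, and every point of $\mathcal K$ has norm at most $\omega$. Applying (B.1) to the $W'_j$ gives

$$\mathbb E\max_Bf\Big(\sum_{j\in B}W'_j\Big)\le k\omega^2+2\sqrt k\,J.$$

Next condition on the $W'_j$ and take $\mathcal K=\{\sum_{j\in B}W'_j:B\subseteq[k]\}$. Here $\|x\|_{\mathcal K}\le\sum_j|\langle x,W'_j\rangle|$. By (B.1) and the last display,

$$\mathbb E\max_{A,B}\Big|\Big\langle\sum_{i\in A}W_i,\sum_{j\in B}W'_j\Big\rangle\Big|\le k^2\omega^2+4k^{3/2}J.$$

Let

$$\Omega=\max_{A,B\subseteq[k]}\Big|\sum_{i\in A,\,j\in B}\big(\langle Z_i,Z'_j\rangle-\|m\|^2\big)\Big|.$$

Each summand equals $\langle m,W_i\rangle+\langle m,W'_j\rangle+\langle W_i,W'_j\rangle$. Therefore

$$\mathbb E\Omega\le2k^2f(m)+k^2\omega^2+4k^{3/2}J\le5k^2\Big(f(m)+\omega^2+\frac{\|\operatorname{Cov}Z\|_F}{\sqrt k}\Big).\tag{B.2}$$

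**Step 2: high probability.** The set $\mathcal G=\{\Omega\le2\mathbb E\Omega\}\subset(\mathbb R^d)^{2k}$ has probability at least $1/2$. By Hamming concentration, with probability at least $1-2e^{-k/32}$ the block averages differ from some point of $\mathcal G$ in fewer than $k/4$ places.

On this event, let $A_0$ and $B_0$ be the indices of agreement in the two groups. Both have size at least $3k/4$. For all $A'\subseteq A_0$ and $B'\subseteq B_0$ of size at least $k/2$,

$$\big|\langle\bar Z_{A'},\bar Z'_{B'}\rangle-\|m\|^2\big|\le8\,\mathbb E\Omega/k^2.$$

Choosing $(A,B)=(A_0,B_0)$ in (4.1) gives $F\ge\|m\|^2-8\mathbb E\Omega/k^2$. For any admissible $(A,B)$, the sets $A\cap A_0$ and $B\cap B_0$ have size at least $k/2$, which gives $F\le\|m\|^2+8\mathbb E\Omega/k^2$. Now apply (B.2). ∎

### B.4 Proof of Lemma 6

Let $\Pi$ be the projection onto the span of orthonormal vectors $v_1,\dots,v_j$. Consider the random unit vector $v=j^{-1/2}\sum_i\varsigma_iv_i$. For fixed $x$, we have $\mathbb E\langle v,x\rangle^2=\|\Pi x\|^2/j$ and $\mathbb E\langle v,x\rangle^4\le3\|\Pi x\|^4/j^2$.

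By the Paley–Zygmund inequality, $|\langle v,x\rangle|\ge\|\Pi x\|/(2\sqrt j)$ with probability at least $3/16$. Since $\rho(y/2)\ge\rho(y)/4$, averaging over $v$ gives

$$\mathbb E\rho\big(\|\Pi V\|/\sqrt j\big)\le\tfrac{64}3\zeta\le22\zeta.\tag{B.3}$$

The case $j=d$ is the first claim.

Let $\theta_1\ge\dots\ge\theta_d$ be the eigenvalues of the matrix in the second claim. Let $\Pi$ project onto its top $j$ eigenvectors. On the event $\|V\|\le K\sqrt d$, we have $\|\Pi V\|/\sqrt j\le K\sqrt{d/j}$. Using $y^2=\max\{1,|y|\}^{2-r}\rho(y)$ and (B.3), we obtain

$$\theta_j\le\mathbb E\Big[\frac{\|\Pi V\|^2}j\mathbf 1\{\|V\|\le K\sqrt d\}\Big]\le22\,\zeta K^{2-r}(d/j)^{1-r/2}.$$

Square and sum over $j$, using $\sum_{j\le d}(d/j)^{2-r}\le d/(r-1)$. ∎

### B.5 Proof of Theorem 7

By scaling, assume $\nu=1$. Fix a null or alternative law $Q$. Put $r=\min\{p,2\}$, let $\rho$ be as in Lemma 6, and set

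$$\ell=\alpha^{-1/(r-1)},\qquad q=\ell^{-r},\qquad\zeta=q\lambda,\qquad V=\sqrt\lambda\,Y/\ell.$$

Then $q\ell=\alpha$. Since $\alpha\le4$, we also have $q\lesssim1$ and $\ell\gtrsim\alpha$. We claim that

$$\sup_{\|v\|=1}\mathbb E\rho(\langle v,V\rangle)\lesssim\zeta,\qquad\text{and, if }p\le2,\qquad\mathbb E\rho(\langle u,Y\rangle/\ell)\lesssim\zeta.\tag{B.4}$$

For $p>2$, this follows from $\|\Sigma_Q\|\le2$. For $p\le2$, it follows from Lemma 4, because

$$\rho(y/\ell)=q\min\{\ell^{p-2}y^2,|y|^p\}\lesssim q\,\varphi_\alpha(y).$$

For $p\ge2$ and $0<x\le1$, define

$$\psi(x)=\min\Big\{\frac1{x\alpha^p},\frac1{x^{2-2/p}\alpha^2}\Big\}\gtrsim\frac1{x\alpha^2}.\tag{B.5}$$

Let $\Lambda_0\ge3$ be a large constant depending only on $p$, to be fixed at the end. Implicit constants below do not depend on $\Lambda_0$. By (1.2) and (B.5), a sufficiently large $C_p$ ensures

$$\Lambda:=\frac{Nq\tau}D\ge\Lambda_0,\qquad\text{and, if }p>2,\qquad N\ge\Lambda_0\psi(\tau).$$

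In particular, $D/N\le1/2$ once $\Lambda_0$ is large. Put $\kappa=\Lambda_0^{-(1-1/r)}$, so that $\kappa\ge\Lambda_0^{-1/2}$. We show that each of the three terms in Lemma 5 is $\lesssim\kappa\lambda M^2$.

**Step 1: the trimming radius.** Generate the first $kN$ norms by applying the quantile function of $\|X\|$ to $1-U_i$, where the $U_i$ are independent and uniform on $(0,1)$. Then

$$Q(\|X\|>R)\le U_{(kD)}\le Q(\|X\|\ge R),$$

where $U_{(kD)}$ is the $(kD)$-th smallest of the $U_i$. By the binomial Chernoff bounds, with probability at least $1-e^{-kD/4}-e^{-kD/6}$,

$$\eta:=Q(\|X\|>R)\le\frac{2D}N,\qquad Q(\|X\|\ge R)\ge\frac D{2N}.\tag{B.6}$$

Condition on such an $R$. The block averages are then i.i.d. copies of a bounded vector $Z$. Since $\tau\le3\lambda$,

$$\eta+\frac1N\le\frac{3q\tau}\Lambda\lesssim\frac\zeta{\Lambda_0}\lesssim\kappa\lambda.\tag{B.7}$$

**Step 2: first moments.** Let $I=\mathbf 1\{\|X\|>R\}$, and let a bar denote an average of $N$ independent copies. From $X(1-I)-m=Y-YI-mI$ we get, for unit $v$,

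$$\mathbb E|\langle v,Z-m\rangle|\le\mathbb E|\langle v,\bar Y\rangle|+\mathbb E\big[|\langle v,Y\rangle|I\big]+\eta\|m\|.\tag{B.8}$$

The last term is $\lesssim\kappa\lambda M$ by (B.7).

Let $U$ be a centered real function of $X$ with $\mathbb E\rho(U)\lesssim\zeta$. Split it as $U\mathbf 1\{|U|\le1\}+U\mathbf 1\{|U|>1\}$. The first part has second moment $\lesssim\zeta$, and the second has $r$-th moment $\lesssim\zeta$. Apply von Bahr–Esseen to the two centered parts, and Hölder's inequality to their products with $I$. Together with (B.7), this gives

$$\mathbb E|\bar U|+\mathbb E[|U|I]\lesssim\zeta^{1/2}\Big(\eta+\frac1N\Big)^{1/2}+\zeta^{1/r}\Big(\eta+\frac1N\Big)^{1-1/r}\lesssim\kappa\zeta.\tag{B.9}$$

Take $U=\langle v,V\rangle$. Since $\zeta\ell/\sqrt\lambda=\sqrt\lambda\,\alpha$ and $\alpha\le2M$, (B.8) yields

$$\omega\lesssim\kappa\sqrt\lambda\,M.\tag{B.10}$$

In the direction $u$, we claim the stronger bound

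$$\mathbb E|\langle u,Z-m\rangle|\lesssim\kappa\lambda M.\tag{B.11}$$

For $p\le2$, use (B.9) with $U=\langle u,Y\rangle/\ell$ and note that $\zeta\ell=\lambda\alpha$.

For $p>2$, Lemma 4 and (3.1) give $\mathbb E|\langle u,Y\rangle|^p\lesssim\lambda$ and

$$\mathbb E\langle u,Y\rangle^2\lesssim\min\{\lambda\alpha^{2-p},\lambda^{2/p}\}=\lambda^2\alpha^2\psi(\lambda)\lesssim\lambda^2\alpha^2\psi(\tau).$$

As $N\ge\Lambda_0\psi(\tau)$, it follows that $\mathbb E|\langle u,\bar Y\rangle|\lesssim\kappa\lambda\alpha$. Here $q=\alpha^2$, so Hölder's inequality and (B.7) give

$$\mathbb E\big[|\langle u,Y\rangle|I\big]\lesssim\lambda^{1/p}(\alpha^2\lambda/\Lambda_0)^{1-1/p}\lesssim\kappa\lambda\alpha.$$

The last step uses $2-2/p\ge1$ and $\alpha\le4$. This proves (B.11).

**Step 3: the Frobenius norm.** A covariance is dominated by the second moment about any point, so

$$N\operatorname{Cov}Z\preceq\mathbb E[YY^\top(1-I)]+\eta\,mm^\top.\tag{B.12}$$

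Put $t_0=(R-\|m\|)_+\sqrt\lambda/(\ell\sqrt d)$. If $\|X\|\ge R$, then $\|V\|/\sqrt d\ge t_0$. By (B.4), (B.6), the first part of Lemma 6 and Markov's inequality,

$$\rho(t_0)\lesssim\zeta N/D=\Lambda\lambda/\tau.$$

Since $\Lambda\lambda/\tau\ge1$, we get $t_0\lesssim(\Lambda\lambda/\tau)^{1/r}$.

On $\{I=0\}$, we have $\|Y\|\le(R-\|m\|)_++2\|m\|$. Thus $\|V\|\le K\sqrt d$, where

$$K=1+t_0+2\|m\|/\ell\lesssim(\Lambda\lambda/\tau)^{1/r}+M/\alpha.$$

Using $\lambda/\tau\ge1/3$, $M/\alpha\ge1/2$ and $1<r\le2$, we obtain

$$K^{2-r}\lesssim\Lambda^{2/r-1}\lambda/\tau+(M/\alpha)^2.$$

The Frobenius norm is monotone on positive semidefinite matrices. So (B.12), Lemma 6 and $\sqrt{d/k}\le D$ give

$$\begin{aligned}\frac{\|\operatorname{Cov}Z\|_F}{\sqrt k}&\lesssim\frac{\ell^2}\lambda\,\zeta K^{2-r}\frac DN+\eta M^2=\frac{\alpha^2\tau}\Lambda K^{2-r}+\eta M^2\\&\lesssim\Lambda^{2/r-2}\lambda\alpha^2+\frac{\tau M^2}\Lambda+\eta M^2\lesssim\kappa\lambda M^2.\end{aligned}\tag{B.13}$$

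**Step 4: conclusion.** Insert (B.10), (B.11) and (B.13) into Lemma 5. Except with probability at most

$$e^{-kD/4}+e^{-kD/6}+2e^{-k/32}\le4e^{-k/32}\le\delta,$$

we have $|F-\|m\|^2|\lesssim\kappa\lambda M^2$. Fix $\Lambda_0$ so large that this error is less than $\lambda M^2$. By Lemma 3, $F<\alpha^2/4$ under $H_0$ and $F>\alpha^2/4$ under $H_1$. ∎

### B.6 Proof of Theorem 8, Part 2

Assume $\nu=1$. Put $t=(1-\tau)b$, so that $2t=(1-\tau)^2\alpha$.

**Step 1: two families of laws.** Define an orthogonal projection $\Pi$ and a set $\Xi$ of shifts with common norm $\gamma$ in one of two ways.

- *Radial:* $\Pi$ projects onto $e_1$, $\gamma=2\tau\alpha$, and $\Xi=\{\gamma e_1\}$.
- *Tangential, for $d\ge2$:* $\Pi$ projects onto $e_1^\perp$, $\gamma=2\sqrt\tau\,\alpha$, and $\Xi=\{0\}\times\{\pm\gamma/\sqrt j\}^j$ with $j=d-1$.

In both cases $\|2te_1+\xi\|\ge\alpha$ for $\xi\in\Xi$, because $(1-\tau)^2+2\tau\ge1$ and $(1-\tau)^4+4\tau\ge1$.

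For parameters $\pi\in(0,1]$ and $s>0$, and for $\xi\in\Xi\cup\{0\}$, let

$$Q_\xi=(1-\pi)\,\delta_{te_1}+\pi\,\mathcal N\big(te_1+\xi/\pi,\ s^2\Pi\big).$$

This law has mean $te_1+\xi$. Its centered version is $Y=(\beta/\pi-1)\xi+\beta s\Pi G$, where $\beta$ is Bernoulli$(\pi)$ and $G$ is an independent standard Gaussian vector.

Take $h=te_1$ for $Q_0$, and $h=-te_1$ for the other laws. For a unit vector $w=(w_1,w_\perp)$, the right side of (3.2) is

$$1-\big((1-\tau)|w_1|\big)^p\ge1-(1-\tau)|w_1|\ge\max\{\tau,\|w_\perp\|^2/2\}.$$

By (3.1), there is therefore a constant $c_p>0$ such that (3.2) follows from

$$\mathbb E\varphi_{tw_1}(\langle w,Y\rangle)\le c_p\max\{\tau,\|w_\perp\|^2\}\qquad\text{for all unit }w.\tag{B.14}$$

If $\varepsilon>0$, then $t>0$, and the point $z$ of Lemma 2 differs from $te_1$ in its first coordinate. So $z$ is not an atom of $Q_\xi$. Consequently, (B.14) makes $Q_0$ a null law and each $Q_\xi$ with $\xi\in\Xi$ an alternative law.

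**Step 2: the second moment.** Consider the likelihood ratio of the uniform mixture of $Q_\xi^{\otimes n}$, $\xi\in\Xi$, with respect to $Q_0^{\otimes n}$. Its second moment under the null is

$$\mathcal I=\mathbb E_{\xi,\xi'}\Big(1-\pi+\pi\exp\frac{\langle\xi,\xi'\rangle}{\pi^2s^2}\Big)^n,$$

where $\xi,\xi'$ are independent and uniform on $\Xi$. If a test has both errors at most $\delta$, Cauchy–Schwarz gives $1-\delta\le\sqrt{\mathcal I\delta}$. For $\delta\le1/3$ we have $(1-\delta)^2/\delta\ge\delta^{-1/4}$, so

$$\log\mathcal I\ge L/4.\tag{B.15}$$

Put $\vartheta=\gamma^2/(\pi s)^2$. The argument of the exponential in $\mathcal I$ is $\vartheta$ in the radial case. In the tangential case it is $\vartheta S_j/j$, where $S_j$ is a sum of $j$ independent signs.

**Step 3: the case $p\ge2$.** Take $\pi=1$. By (3.1),

$$\mathbb E\varphi_{tw_1}(\langle w,Y\rangle)\lesssim(\alpha^{p-2}s^2+s^p)\,\|\Pi w\|^2.\tag{B.16}$$

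In the radial case, (B.14) thus holds for

$$s^2=c\min\{\tau\alpha^{2-p},\tau^{2/p}\}=c\,\tau^2\alpha^2\psi(\tau),$$

where $c>0$ is small and depends only on $p$. Since $\log\mathcal I=n\vartheta$, (B.15) gives

$$n\gtrsim\frac{s^2L}{\tau^2\alpha^2}\asymp L\psi(\tau).$$

In the tangential case, (B.14) holds for $s^2=c$. Here $\log\mathcal I=j\log\cosh(n\vartheta/j)\le n^2\vartheta^2/(2j)$, so

$$n\gtrsim\frac{s^2\sqrt{dL}}{\tau\alpha^2}\asymp\frac{\sqrt{dL}}{\tau\alpha^2}.$$

For $d=1$, the last bound follows from the radial bound and (B.5). Hence $n\gtrsim\mathcal R$.

**Step 4: the case $1<p<2$.** For a constant $\Lambda_1$ to be chosen, set

$$\pi_0=\Lambda_1\tau\alpha^{p/(p-1)},\qquad\pi=\min\{1,\pi_0\},\qquad s=\gamma/\pi_0.$$

If $\pi_0<1$, then $\mathbb E|\beta/\pi-1|^p\le2\pi_0^{1-p}$ and $\pi s^p=\gamma^p\pi_0^{1-p}$. If $\pi_0\ge1$, then $\beta/\pi-1=0$ and $s^p\le\gamma^p\pi_0^{1-p}$. In either case, with constants independent of $\Lambda_1$,

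$$\mathbb E\varphi_{tw_1}(\langle w,Y\rangle)\le\mathbb E|\langle w,Y\rangle|^p\lesssim\gamma^p\pi_0^{1-p}\|\Pi w\|^p\lesssim\Lambda_1^{1-p}\cdot\begin{cases}\tau&\text{(radial)},\\\tau^{1-p/2}\|w_\perp\|^p&\text{(tangential)}.\end{cases}$$

Both expressions after the brace are at most $\max\{\tau,\|w_\perp\|^2\}$. So (B.14) holds for a large enough $\Lambda_1$ depending only on $p$, which we now fix.

Since $\alpha\le4$, we have $\vartheta=\max\{1,\pi_0^2\}\lesssim1$. In the radial case, $\log\mathcal I\le n\pi(e^\vartheta-1)\lesssim n\pi_0$. Therefore $n\gtrsim L/\pi_0$.

In the tangential case, $e^{\vartheta S_j/j}-1\le C|S_j|/j$ for some $C$ depending only on $p$. With $y=Cn\pi/\sqrt j$, this gives

$$\log\mathcal I\le\log\mathbb E\,e^{y|S_j|/\sqrt j}\le y+y^2/2.$$

The last step uses $\mathbb E|S_j|\le\sqrt j$ and the bounded-differences bound on the moment generating function, since changing one sign changes $|S_j|$ by at most $2$. By (B.15) and $L>1$, we get $y\gtrsim\sqrt L$. Therefore $n\gtrsim\sqrt{dL}/\pi_0$.

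For $d=1$, the radial bound alone suffices. Hence $n\gtrsim\mathcal R$ in all cases. ∎

## Appendix C: Proof of Theorem 9

We may assume $p>2$ when the two constraints need separate labels; for $p=2$ the same argument applies to each of them. For $r\in\{2,p\}$, write $\nu_2=\sigma$ and $\nu_p=\nu$.

**Impossibility.** The law $P$ built in part 2 of Lemma 2 depends only on $Q$, $h$ and $\varepsilon$. It therefore lies in both classes whenever (3.2) holds for both pairs $(r,\nu_r)$. The example $Q=\delta_{be_1}$ with $h=\pm be_1$ shows that $n^\star=\infty$ when $\Delta\le0$.

**Part 1.** Lemma 2 gives $\|h\|\le b$ and $\|\Sigma_Q\|\le2\sigma^2$, so Lemma 3 applies. Without trimming, $\mathbb EZ=m$ and $\operatorname{Cov}Z=\Sigma_Q/N$. Put $s_u^2=\mathbb E\langle u,Y\rangle^2$. By Lemma 5, with probability at least $1-\delta$,

$$\big|F-\|m\|^2\big|\le40\Big(\frac{Ms_u}{\sqrt N}+\frac{4\sigma^2D}N\Big).$$

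We have $\lambda M\ge\lambda\alpha/2$ and $\lambda M^2\ge\alpha\Delta/12$. So the test is correct on this event if

$$N\ge C\max\Big\{1,\ \frac{s_u^2}{\lambda^2\alpha^2},\ \frac{\sigma^2D}{\alpha\Delta}\Big\}\tag{C.1}$$

for a universal constant $C$. Part 1 follows from $s_u^2\le2\sigma^2$, $\lambda\alpha\ge\Delta/3$ and $\Delta\le\alpha$.

**Part 2, upper bound.** Since $\tau_r\ge\tau$ and $\alpha\le4\sigma\le4\nu$, we have $s_\star^2\gtrsim\sigma^2\tau$. Hence

$$\frac{s_\star^2}{\Delta^2}\gtrsim\frac{\sigma^2}{\alpha\Delta}\gtrsim1.\tag{C.2}$$

By (C.1) and (C.2), it remains to show that $s_u^2\lesssim s_\star^2\lambda^2/\tau^2$. If $\lambda>1/10$, this follows from $s_u^2\le2\sigma^2\lesssim s_\star^2/\tau$.

If $\lambda\le1/10$, Lemma 3 gives $\varepsilon>0$, $|\langle u,h\rangle|\asymp\alpha$ and $|\langle u,h\rangle|\ge(1-5\lambda)b$. Apply (3.1) and (3.2) with exponent $r$ and $w=u$:

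$$\alpha^{r-2}s_u^2+s_u^r\lesssim\nu_r^r\left(1-\Big(\frac{(1-5\lambda)b}{\nu_rb_r}\Big)^r\right)\lesssim\nu_r^r(\tau_r+\lambda)\lesssim\nu_r^r\,\tau_r\,\frac\lambda\tau.$$

Here we used $\tau_r\ge1-b/(\nu_rb_r)$, $\tau_r\ge\tau$ and $\lambda\ge\tau/3$. Taking $r=2$ and $r=p$ gives $s_u^2\lesssim s_\star^2\lambda/\tau\lesssim s_\star^2\lambda^2/\tau^2$.

**Part 2, lower bound.** Use the families of Appendix B.6 with $t=(1-\tau)b$ and $\pi=1$. For exponent $r$ and unit $w$, the right side of (3.2) is at least $\nu_r^r\max\{\tau_r,\|w_\perp\|^2/2\}$. As in (B.16), the left side is $\lesssim(\alpha^{r-2}s^2+s^r)\|\Pi w\|^2$.

Both constraints therefore hold with $s^2=cs_\star^2$ in the radial case and $s^2=c\sigma^2$ in the tangential case, for a small $c>0$ depending only on $p$. The second choice uses $\alpha\le4\sigma\le4\nu$. Steps 2 and 3 of Appendix B.6 now give

$$n\gtrsim\frac{s_\star^2L}{\Delta^2},\qquad\text{and, for }d\ge2,\qquad n\gtrsim\frac{\sigma^2\sqrt{dL}}{\alpha\Delta}.$$

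For $d=1$, the second bound follows from the first and (C.2). ∎
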